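# Monotone Line-Up Elections: How Much Score the Axioms Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules for line-up elections that maximize an ordered weighted average (OWA) of scores often violate monotonicity. We bound how much score must be given up to repair this, for non-negative scores and weights. For every non-egalitarian OWA-vector on $q\ge3$ positions, the greedy max-first rule guarantees an explicit approximation factor $D$, and we show that every monotone rule loses a factor of at least $\frac12D^{1/4}$. The exponent cannot be raised above $1/3$. For the inverse harmonic vector, the best factor is $\Theta(\log q/\log\log q)$ under weak monotonicity, but only $(\log\log q)^{1-o(1)}$ under line-up enlargement monotonicity.

***Keywords—*** Line-up elections, Ordered weighted averages, Monotonicity, Approximation, Lower bounds.

## 1 Introduction

A coach has to fill three positions and rates her four players as follows.

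| | Left | Right | Goal |
|---|---|---|---|
| Ada | 2 | 10 | 0 |
| Bea | 0 | 2 | 0 |
| Cleo | 1 | 0 | 0 |
| Dana | 0 | 0 | 1 |

She maximizes the lowest rating on the field and breaks ties by the sum of the ratings, so she selects (Cleo, Ada, Dana). Dana plays well, and her rating rises to 2. The same procedure now selects (Ada, Bea, Dana): Cleo is benched because the goalkeeper improved. Bea had reason to complain earlier. For a practice game without a goalkeeper the coach selects (Ada, Bea), so Bea lost her place when the team became larger.

This is a *line-up election* in the sense of Boehmer, Bredereck, Faliszewski, Kaczmarczyk, and Niedermeier [2]. The two complaints correspond to their axioms of *monotonicity* and *line-up enlargement monotonicity*. They show that the harmonic and inverse harmonic OWA-rules violate both. They also remark that the coach's rule satisfies both, which the example shows to be incorrect.

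A violation alone does not tell us whether an objective conflicts seriously with an axiom. Perhaps another rule satisfies the axiom and is almost as good. We ask when such a rule exists.

**Our Contributions.** The *price* of an axiom is the best approximation factor that a rule satisfying it can guarantee. Scores and weights are non-negative throughout.

Our main result covers every non-egalitarian OWA-vector on $q\geq3$ positions. Let $D$ be the largest ratio between the total weight of the best $k$ ranks and that of the best $\lceil k/2\rceil$ ranks. Then the price of monotonicity lies between $\frac12D^{1/4}$ and $D$. The upper bound comes from the sequential max-first rule of [2]. Thus a family of such objectives has a monotone constant-factor approximation if and only if max-first is one. For the median score, no monotone rule achieves any finite factor.

For the inverse harmonic vector we obtain sharper bounds, which show an exponential gap between the prices of the two axioms (Table 1). All lower bounds apply to the weak forms of the axioms and to arbitrary rules, with no assumption of neutrality, efficiency, or bounded running time.

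| Objective | Axiom (weak form) | Lower bound | Upper bound |
|---|---|---|---|
| non-egalitarian OWA, $q\ge3$ | monotonicity | $\frac12D^{1/4}$ | $D$ |
| inverse harmonic | monotonicity | $(\frac12-o(1))\frac{\ln q}{\ln\ln q}$ | $O\big(\frac{\log q}{\log\log q}\big)$ |
| inverse harmonic | enlargement monotonicity | $\Omega\big(\frac{\log\log q}{\log\log\log q}\big)$ | $\ln\ln q+O(1)$ |

*Table 1: Prices of the two axioms.*

Four of the proofs appear in the appendix.

## 2 Our Model

An election has $q$ positions, at least $q$ candidates, and a rational score $\operatorname{score}_p(c)\ge0$ for each candidate $c$ and position $p$. A *line-up* $\pi$ gives distinct candidates $\pi_p$ to the positions $p$. We also view it as a set of candidate-position pairs. Its *squad* is the set of candidates it uses. A *rule* returns a non-empty set of winning line-ups for each election.

An *OWA-vector* is a non-zero vector $\Lambda=(\lambda_1,\dots,\lambda_q)\ge0$. We set $\Lambda(\pi)=\sum_i\lambda_ix_i(\pi)$, where $x_i(\pi)$ is the $i$-th largest score in $\pi$. We call $\Lambda$ *egalitarian* if $\lambda_q$ is its only non-zero entry. With $W(k)=\lambda_1+\dots+\lambda_k$, and $n_\pi(t)$ the number of scores of $\pi$ below $t$, we have
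$$\Lambda(\pi)=\int_0^\infty W\big(q-n_\pi(t)\big)\,dt.\tag{1}$$
Let $D(\Lambda)$ be the least $D$ with $W(k)\le D\cdot W(\lceil k/2\rceil)$ for all $k\le q$. If there is none, then $D(\Lambda)=\infty$.

A rule *$\alpha$-approximates* $\Lambda$ if $\Lambda(\sigma)\le\alpha\Lambda(\pi)$ for every election with $q$ positions, every winner $\pi$, and every line-up $\sigma$. We use two axioms from [2]. Part (a) alone is the *weak* form, and both parts together are the *strong* form.

**Axiom 1 (Monotonicity).** Suppose that the score of a pair in a winner $\pi$ is raised. Then (a) $\pi$ still wins, and (b) every winner after the change was a winner before.

**Axiom 2 (Line-up enlargement monotonicity).** Suppose that a position is added. Then (a) each old winning squad is contained in a new one, and (b) each new winning squad contains an old one.

We write $\operatorname{PoM}(\Lambda)$ for the infimum of all $\alpha$ such that some weakly monotone rule $\alpha$-approximates $\Lambda$.

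The *inverse harmonic* vector is $\Lambda^{\rm ihar}=(\frac1q,\dots,\frac12,1)$. We write $\operatorname{PoE}(q)$ for the infimum of all $\alpha$ such that some weakly enlargement monotone rule $\alpha$-approximates the inverse harmonic vectors of all lengths up to $q$.

For $\Lambda^{\rm ihar}$, the integrand in (1) is $G(n_\pi(t))$, where $G(n)=H_q-H_n$ and $H_n$ is the $n$-th harmonic number. We use the bounds
$$\ln\frac{q+1}{n+1}\le G(n)\le\ln\frac qn.\tag{2}$$

## 3 Voting Rules as Approximation Algorithms

Our question follows Caragiannis et al. [3], who studied approximations of Dodgson's rule that satisfy axioms which the rule itself violates. They proved that the best factor for a monotone approximation is 2. In our setting, a winner and a competitor can share the pair whose score is raised, and this drives our lower bounds for monotonicity.

Lesca et al. [7] and Hastings et al. [5] studied the computation of OWA-optimal assignments, without axiomatic constraints. Jerrett et al. [6] studied the loss in metric line-up elections caused by limited information. In contrast, the rules considered here know all scores and may use unlimited time.

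For non-increasing vectors, such as the harmonic one, known results already give a small price. Hassin and Rubinstein [4] showed that a matching maximizing the sum of squared weights approximates the best sum of $k$ edges within $\sqrt2$ for all $k$ simultaneously. This is the utilitarian rule on squared scores, so it satisfies both axioms. The difficult vectors are therefore those that emphasize low scores. We are not aware of earlier bounds on their prices beyond the counterexamples in [2] and the simple guarantees below.

## 4 Voting Rules

We use the result of [2] that the max-first rule and the utilitarian rule, which maximizes the summed score, strongly satisfy both axioms for arbitrary rational scores.

*Max-first rule.* This rule repeatedly assigns a highest-scoring available pair. It $D(\Lambda)$-approximates $\Lambda$ by the usual argument for greedy matchings [1]. Indeed, each pair of a line-up $\sigma$ shares a candidate or position with a pair of the winner $\pi$ that is at least as good. So, at every threshold, $\pi$ has at least half as many scores reaching the threshold as $\sigma$, and (1) applies. For $\Lambda^{\rm ihar}$, we have $D=\Theta(\log q)$.

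*Leximin rule.* This rule maximizes the lowest score, then the second lowest, and so on. Consider two elections compared in one of the axioms, with at most $q+1$ positions and distinct scores $v_1<\dots<v_r$. Replacing $v_i$ by $-(q+2)^{r-i}$ turns leximin into the utilitarian rule. Hence leximin strongly satisfies both axioms, and egalitarian vectors have price 1.

*Leximin-squad rule.* For each squad of a leximin winner, this rule returns the line-ups on that squad that maximize $\Lambda^{\rm ihar}$. It has the same winning squads as leximin, so it is strongly enlargement monotone.

## 5 Quantitative Analysis of the Axioms

**Monotonicity for arbitrary vectors.** Apart from the egalitarian case, no monotone rule improves on max-first by more than a fixed power.

**Theorem 1.** *For every non-egalitarian OWA-vector $\Lambda$ on $q\ge3$ positions,*
$$\tfrac12D(\Lambda)^{1/4}\le\operatorname{PoM}(\Lambda)\le D(\Lambda).$$

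In particular, the price is infinite for every non-egalitarian vector with $\lambda_1=0$. This includes the median and the sum of the $k$ lowest scores for $2\le k<q$. If the $i$-th lowest score has weight $i^{-r}$ for a fixed $r>1$, then the price is $\Omega(q^{(r-1)/4})$.

We prove two lemmas first. In both, $f$ is a weakly monotone rule that $\alpha$-approximates $\Lambda$, and all scores lie in $\{0,1,h\}$ for some rational $h>1$. A line-up with at most $a$ positive scores, at most $b$ of them equal to $h$, has value at most $W(a)+hW(b)$.

The first construction makes $f$ accept zeros in exchange for high scores. It then raises other scores until these zeros matter.

**Lemma 1.** *For every integer $1\le s\le q/2$ and rational $h>1$, there is $j\in\{0,\dots,s\}$ such that*
$$hW(s)\le\alpha\big(W(2s)+hW(j)\big),\tag{3}$$
$$W(n)\le\alpha\big(W(n-j)+hW(j)\big)\quad\text{for all }2s\le n\le q.\tag{4}$$

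*Proof.* Consider the following election.

| | $s$ hard positions | $s$ easy positions | $q-2s$ other positions |
|---|---|---|---|
| $s$ stars | 1 | $h$ | 0 |
| $q-s$ ordinary candidates | 0 | 1 | 0 |

Let $\pi$ be a winner, and let $j$ be the number of stars it puts on easy positions. Comparing $\pi$ with a line-up that puts all stars there gives (3).

At least $j$ hard positions hold ordinary candidates. Mark $j$ of them. Raise to 1 all zero scores of $\pi$ on unmarked hard positions and on $n-2s$ of the other positions. Then $\pi$ still wins. It has $n-j$ positive scores, of which $j$ equal $h$. Exchanging the $j$ stars on easy positions with the candidates on marked positions yields $n$ scores equal to 1. This gives (4). ∎

The second construction makes $f$ reject high scores to avoid zeros. An *$\ell$-chain with scores $(u,h)$* has positions $p_0,\dots,p_\ell$ and candidates $c_1,\dots,c_{\ell+1}$. Candidate $c_i$ has score $u$ on $p_{i-1}$ and, if $i\le\ell$, score $h$ on $p_i$. All scores not specified are zero.

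A chain is *flat* in a line-up if each $c_i$ is on $p_{i-1}$. By induction from $p_0$, a chain without a zero score is flat. Shifting a flat chain cyclically produces one zero and $\ell$ scores equal to $h$.

Put $\beta=2\alpha$. If $W(n)>0$, let $d(n)$ be the largest $d$ with $W(n-d)\ge W(n)/\beta$.

**Lemma 2.** *Let $n,N\le q$ with $W(n),W(N)>0$, let $r,\ell\ge1$ be integers, and put $s=r+d(N)$. If*
$$s(\ell+1)\le N,\qquad s\ell\le n,\qquad n+r\le q,\qquad r\ell>d(n),$$
*then $W(n)W(N)\le\beta^2\,W(s\ell)\,W(N')$, where $N'=\max(N,n+r)$.*

*Proof.* Otherwise, there is a rational $h$ with
$$W(N')<hW(n)/\beta\qquad\text{and}\qquad hW(s\ell)<W(N)/\beta.$$
The first inequality implies $h>1$. Take $s$ disjoint $\ell$-chains with scores $(1,h)$. Add $N-s(\ell+1)$ positions, each with its own candidate of score 1. Call these $N$ positions *live*. Finally, add $q-N$ positions and candidates with only zero scores.

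Let $\pi$ be a winner, with $z$ zeros on live positions. The value $W(N)$ is attainable, so
$$2W(N)/\beta\le\Lambda(\pi)\le W(N-z)+hW(s\ell).$$
Hence $z\le d(N)$, and we can fix $r$ flat chains.

Outside these chains, $\pi$ has at most $(s-r)\ell\le n-r\ell$ scores equal to $h$, and there are $q-r(\ell+1)\ge n-r\ell$ positions. Raise scores of $\pi$ on these positions to $h$, taking live positions first, until exactly $n-r\ell$ scores equal $h$. Now $\pi$ has at most $N'$ positive scores. Since $r\ell>d(n)$,
$$\Lambda(\pi)\le W(N')+hW(n-r\ell)<2hW(n)/\beta=hW(n)/\alpha.$$
Shifting the $r$ fixed chains gives a line-up with $n$ scores equal to $h$. As $\pi$ still wins, this is a contradiction. ∎

*Proof of Theorem 1.* The upper bound was shown in Section 4. For the lower bound, let $f,\alpha,\beta$ be as above. We show that $D(\Lambda)\le\beta^4$.

*Step 1: $W(1)>0$.* Otherwise, let $n\ge2$ be least with $W(n)>0$. Then $d(n)=0$, and $n<q$ because $\Lambda$ is not egalitarian. Lemma 2 with $N=n$ and $r=\ell=1$ gives $W(n)^2\le0$, a contradiction.

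*Step 2: Single increments.* Apply Lemma 1 with $s=1$ and $h>\alpha W(2)/W(1)$. Then (3) forces $j=1$. Letting $h$ decrease to this bound in (4), we get
$$W(n)\le\alpha W(n-1)+\alpha^2W(2)\le\beta^2W(n-1)\qquad(3\le n\le q).\tag{5}$$
If $d(2)=1$, then $W(2)\le\beta W(1)$. If $d(2)=0$, then Lemma 2 with $n=N=2$ and $r=\ell=1$ gives
$$W(2)^2\le\beta^2W(1)W(3)\le\beta^4W(1)W(2).$$
In both cases, $W(2)\le\beta^4W(1)$.

*Step 3: Doubling.* Suppose that $W(N)>\beta^4W(k)$, where $N\ge3$ and $k=\lceil N/2\rceil$. It suffices to find $n,r,\ell$ such that, with $s=r+d(N)$,
$$W(n)\ge W(N)/\beta^2,\quad n+r\le N,\quad r\ell>d(n),\quad s\ell\le k,\quad s\le N-k.\tag{6}$$
Indeed, the first condition implies $n>k$, so Lemma 2 applies with $N'=N$. It yields $W(n)\le\beta^2W(k)$ and hence $W(N)\le\beta^4W(k)$, a contradiction.

Let $a=d(N)$, $b=d(N-a)$, and $c=d(N-a-b)$. We have $W(N-a-b)\ge W(N)/\beta^2$ and $W(N-a-b-c)\ge W(N)/\beta^3>W(k)$. Therefore,
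$$a+b+c<N-k\le k.$$

- If $a=0$, take $n=N-1$, $r=1$, and $\ell=k$, so that $s=1$. The first condition follows from (5). It implies $W(n-d(n))>W(k)$, so $d(n)<n-k<k$.
- If $a\ge1$ and $c<a+b$, take $n=N-a-b$, $r=c+1$, and $\ell=1$. Then $r\le a+b$ and $s=a+c+1\le N-k$.
- If $a\ge1$ and $c\ge a+b$, take $n=N-a$, $r=a$, and $\ell=\lfloor b/a\rfloor+1$. Then $r\ell>b$ and $s\ell=2a\ell\le2(a+b)<N-k$.

In each case, (6) holds. ∎

The exponent in the lower bound leaves little room for improvement (Appendix A.1).

**Proposition 1.** *For $R\ge1$, the vector $\Lambda=(1,R^3,R^4)$ satisfies $\operatorname{PoM}(\Lambda)\le3D(\Lambda)^{1/3}$.*

**Monotonicity for the inverse harmonic vector.** Here we determine the price up to a constant factor. It is $\Theta(D/\log D)$, so the exponent of the upper bound in Theorem 1 cannot be lowered.

**Theorem 2.** *As $q\to\infty$,*
$$\Big(\frac12-o(1)\Big)\frac{\ln q}{\ln\ln q}\le\operatorname{PoM}(\Lambda^{\rm ihar})\le O\Big(\frac{\log q}{\log\log q}\Big).$$

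*Proof of the lower bound.* Put $L=\ln q$. We may assume $\alpha\le L$. Apply Lemma 1 with $h=8\lceil L\rceil$ and $s=\lfloor q/h\rfloor$.

For $k\le q/2$, we have $k/q\le W(k)\le2k/q$. Thus (3) gives $hs\le\alpha(4s+2hj)$, and so $j\ge s/(4L)=\Omega(q/L^2)$. Moreover, $hW(j)\le2$. By (2) and (4) with $n=q$,
$$H_q\le\alpha\big(\ln(q/j)+2\big)\le\alpha\big(2\ln L+O(1)\big).\qquad∎$$

The upper bound requires a line-up that remains good however its own scores are raised. We construct one in Appendix A.2.

**Line-up enlargement monotonicity.** This axiom is much cheaper because it lets a rule rearrange its squad. Nevertheless, its price is unbounded.

**Theorem 3.** *The leximin-squad rule $(8+\ln H_q)$-approximates $\Lambda^{\rm ihar}$. Conversely, $\operatorname{PoE}(q)=\Omega(\log\log q/\log\log\log q)$.*

For the upper bound (Appendix A.3), we show that, for each threshold, a leximin squad can be arranged to have at most twice as many low scores as any given line-up. The arrangement depends on the threshold. The lower bound (Appendix A.4) forces a squad whose arrangements each serve only a few of many equally important thresholds.

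## 6 Discussion

For non-egalitarian vectors on at least three positions, the parameter $D$ decides whether monotonicity can be restored at constant cost. The harmonic and inverse harmonic rules have identical entries in the axiomatic table of [2]. Yet the first can be repaired within a factor of $\sqrt2$, while the second admits no constant-factor repair for either axiom.

Three gaps remain. The best exponent in the lower bound of Theorem 1 lies between $1/4$ and $1/3$. The bounds in Theorem 3 differ by a factor of order $\log\log\log q$. Finally, the rule behind Theorem 2 is only shown to be weakly monotone, and we do not know whether a strongly monotone rule attains the same factor.

## Appendix A: Remaining Proofs

Call $\pi$ *$\alpha$-robust* if $\Lambda(\sigma)\le\alpha\Lambda(\pi)$ for all $\sigma$, both in the given election and after any scores of pairs in $\pi$ are raised. If every election has an $\alpha$-robust line-up, then the rule returning all of them is weakly monotone. Hence $\operatorname{PoM}(\Lambda)\le\alpha$.

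In Sections A.2–A.4, $\Lambda=\Lambda^{\rm ihar}$. We write $\operatorname{avg}(\pi)$ for the average score, so $\Lambda(\pi)\ge\operatorname{avg}(\pi)$. From $nG(n)\le q-n$ we obtain $G(n)\le(1+G(n))(q-n)/q$. Consequently, if $G(n_\sigma(t))\le g$ for all $t>T$, then
$$\int_T^\infty G(n_\sigma(t))\,dt\le(1+g)\operatorname{avg}(\sigma).\tag{7}$$

### A.1 Proof of Proposition 1

We have $D(\Lambda)=1+R^3$, so it suffices to find a $3R$-robust line-up $\pi$. In the original election, let $h$ be the highest score and let $b$ be the largest second-highest score of a line-up. Below, $\sigma\ne\pi$ is a competitor, $x_i(\cdot)$ refers to the scores after raising, and $x_i=x_i(\pi)$.

Call $\sigma$ *mixed* if $x_2(\sigma)>\max(b,x_2)$. Then exactly one of its two best pairs, say $g$, belongs to $\pi$. The other, $g'$, has an unchanged score in $(b,h]$.

*Case 1: $h>R^2b$.* Let $\pi$ contain a pair $e$ of score $h$ and a best pair disjoint from $e$. Then $x_1(\sigma)\le x_1$.

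If $\sigma$ were mixed, then $g\ne e$ by the definition of $b$, and the pairs $e,g$ would show $x_2\ge x_2(\sigma)$. Thus $\sigma$ is not mixed.

Further, $\sigma$ contains a pair disjoint from $e$, and some pair of $\pi$ other than $e$ is at least as good. Since $\sigma\neq\pi$ implies $x_3(\sigma)\le h$, we get $x_3(\sigma)\le x_2$. Hence
$$\Lambda(\sigma)\le x_1+R^3(b+x_2)+R^4x_2\le(1+R)\Lambda(\pi).$$

*Case 2: $h\le R^2b$.* Among the line-ups with second-highest score $b$, choose $\pi$ with the largest top score. Then $x_1(\sigma)\le x_1+R^2x_2$. Also $x_3(\sigma)\le x_2$, since two pairs of $\sigma$ are both inside or both outside $\pi$.

Suppose that $\sigma$ is mixed. If the original score of $g$ were at least $b$, it would equal $b$, because $g$ and $g'$ are disjoint. By its choice, $\pi$ would then contain another pair at least as good as $g'$, giving $x_2\ge x_2(\sigma)$. So the original score of $g$ is below $b$, and the other two pairs of $\pi$ have scores at least $b$. As $x_2(\sigma)\le h\le R^2b$, it follows that $x_3\ge\min(b,x_2(\sigma))\ge x_2(\sigma)/R^2$.

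Whether or not $\sigma$ is mixed, we therefore have
$$\Lambda(\sigma)\le x_1+(R^2+R^3+R^4)x_2+R^5x_3\le3R\,\Lambda(\pi).\qquad∎$$

### A.2 Upper Bound in Theorem 2

If all scores are zero, every line-up is 1-robust. Otherwise, scale the scores so that the largest average score of a line-up is 1.

Let $q$ be large, let $L=\ln q$, and let $K$ be the least power of two with $K\ge L^{1/11}$. Set
$$\delta=1/K,\quad R=12\log_2K,\quad B=K^3,\quad M=B^{R+1},\quad\eta=\delta/M.$$
Note that $\ln(1/\eta)=O(\ln^2L)$. Powers of two may have negative exponents below.

When comparing two line-ups, we write $\Delta$ for the set of positions on which they differ, and $n^\Delta_\sigma(t)$ for the number of scores of $\sigma$ below $t$ on $\Delta$. Call $\pi$ *$t$-stable* if, for every $\sigma$,
$$n^\Delta_\sigma(t)\le\eta q\quad\Longrightarrow\quad n^\Delta_\pi(t)\le4\delta q.$$
Call $\pi$ *good* if there is a power of two $\tau\ge\delta^{11}$ such that $\operatorname{avg}(\pi)\ge K\tau$ and $\pi$ is $t$-stable for all powers of two $t\ge\tau$. The next two lemmas prove the upper bound.

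**Lemma 3.** *Every good line-up is $O(L/\ln L)$-robust.*

*Proof.* Raise any scores of a good line-up $\pi$, and evaluate everything in the resulting election. Let $T$ be the $(\lfloor\eta q\rfloor+1)$-th lowest score of a competitor $\sigma$. By (2) and (7),
$$\Lambda(\sigma)\le TH_q+\big(1+\ln(1/\eta)\big)\operatorname{avg}(\sigma).$$
The scores of $\sigma$ on $\Delta$ are unchanged, so $\operatorname{avg}(\sigma)\le\operatorname{avg}(\pi)+1\le(1+K^{10})\Lambda(\pi)$. The second term is therefore $O(L^{10/11}\ln^2L)\,\Lambda(\pi)$.

If $T<\tau$, the first term is at most $\delta H_q\Lambda(\pi)=O(L^{10/11})\Lambda(\pi)$. Otherwise, choose a power of two $t\ge\tau$ in $(T/2,T]$. Then $n_\sigma(t)\le\eta q$. By stability, $\pi$ has at most $4\delta q$ scores below $t$ on $\Delta$, even before raising. Outside $\Delta$, it has at most $\eta q$. Thus
$$\Lambda(\pi)\ge t\ln\frac{q+1}{5\delta q+1}=\Omega(T\ln L),$$
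and the first term is $O(L/\ln L)\,\Lambda(\pi)$. ∎

**Lemma 4.** *A good line-up exists.*

*Proof.* We construct three line-ups and show that one of them is good.

*First line-up.* Put $t_i=2^i\delta^{11}$ for $0\le i\le R$, so that $t_R=K$. Let $\mu$ minimize $\sum_iB^{R-i}n_\mu(t_i)$. Compare $\mu$ with any $\sigma$ satisfying $n_\sigma^\Delta(t_i)\le q/M$. After cancelling common pairs, minimality gives
$$B^{R-i}n^\Delta_\mu(t_i)\le\sum_{j\le i}B^{R-j}\frac qM+\sum_{j>i}B^{R-j}q\le\frac{2q}B+2B^{R-i-1}q.$$
Hence
$$n_\sigma^\Delta(t_i)\le q/M\quad\Longrightarrow\quad n_\mu^\Delta(t_i)\le4\delta^3q.\tag{8}$$
So $\mu$ is $t_i$-stable for all $i$. It is also $t$-stable for $t\ge K$, since no line-up has more than $\delta q$ scores that are at least $K$. If $\operatorname{avg}(\mu)\ge\delta^{10}$, then $\mu$ is good with $\tau=\delta^{11}$. From now on, assume otherwise. Then at most $\delta^3q$ scores of $\mu$ reach $\delta^7$.

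*Prices.* Define an assignment problem with weights
$$w(p,c)=\begin{cases}0&\text{if }c=\mu_p,\\1&\text{if }c\ne\mu_p\text{ and }\operatorname{score}_p(c)\ge\delta^7,\\-M&\text{otherwise.}\end{cases}$$
A line-up with more than $q/M$ pairs of weight $-M$ has negative weight. By (8) with $t_i=\delta^7$, any other line-up differs from $\mu$ on at most $5\delta^3q$ positions. So the maximum weight is at most $5\delta^3q$.

By integral duality for the assignment problem, there are integers $u_p$ and integer *prices* $y(c)\ge0$ with $u_p+y(c)\ge w(p,c)$ and $\sum_pu_p+\sum_cy(c)\le5\delta^3q$. Let $X$ be the squad of $\mu$ and put $e_p=u_p+y(\mu_p)\ge0$. Then
$$y(c)-y(\mu_p)\ge w(p,c)-e_p,\qquad\sum_pe_p+\sum_{c\notin X}y(c)\le5\delta^3q.\tag{9}$$

*Second line-up.* Take the $\lceil\delta^3q\rceil$ best pairs of a line-up with average 1. Insert them into $\mu$ one at a time, each by a swap or a replacement. The result $\pi^1$ has average at least $\delta^3$ and differs from $\mu$ on at most $3\delta^3q$ positions. If it is good with $\tau=\delta^4$, we are done. Otherwise, there are $t\ge\delta^4$ and $\sigma$ with $n_\sigma^\Delta(t)\le\eta q$ and $|\Delta|>4\delta q$, where $\Delta$ compares $\sigma$ with $\pi^1$.

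Call a position $p$ *exceptional* if one of the following holds:

- $\pi^1_p\ne\mu_p$;
- $p\in\Delta$ and $\sigma$ has score below $t$ on $p$;
- $e_p>0$;
- $\sigma_p\notin X$ and $y(\sigma_p)>0$.

By (9), at most $9\delta^3q$ positions are exceptional. Call the non-exceptional positions of $\Delta$ *rising*. There are at least $3\delta q$ of them. At a rising position, $\sigma$ has score at least $\delta^4$. Also $y(\sigma_p)>y(\mu_p)$ by (9), and therefore $\sigma_p\in X$. At every other non-exceptional position, $\sigma_p=\mu_p$.

For each integer $z$, at most $9\delta^3q$ rising positions satisfy $y(\mu_p)<z\le y(\sigma_p)$. To see this, let $P_z=\{p:y(\mu_p)\ge z\}$. These rising positions and all non-exceptional positions of $P_z$ receive from $\sigma$ distinct candidates of $X$ with price at least $z$. There are only $|P_z|$ such candidates.

*Third line-up.* Sort the $q$ prices $y(\mu_p)$ and mark the value of every $\lceil\delta q\rceil$-th entry. At most $K$ values are marked. Their complement in $\mathbb R$ consists of at most $K+1$ open intervals, each containing at most $\delta q$ entries.

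Apply the preceding bound to $z$ and $z+1$ for each marked value $z$. It shows that $[y(\mu_p),y(\sigma_p)]$ contains a marked value for at most $18\delta^2q\le\delta q$ rising positions. So one of the open intervals, $I$, contains both prices for at least $2\delta q/(K+1)\ge\delta^2q$ rising positions.

Let $Q=\{p:y(\mu_p)\in I\}$, so $|Q|\le\delta q$. Obtain $\pi^2$ from $\mu$ by permuting the candidates on $Q$ so that these rising positions receive their candidates from $\sigma$. Then $\operatorname{avg}(\pi^2)\ge\delta^6$. We claim that $\pi^2$ is good with $\tau=\delta^7$.

Let $a$ and $b$ be the least and greatest values of $y(\mu_p)$ on $Q$. Contract the interval $[a,b]$ to a point using
$$\theta(x)=\min(x,a)+\max(x-b,0).$$
This map is non-decreasing and 1-Lipschitz, and $0\le\theta(x)\le x$ for $x\ge0$. For integers $x\notin[a,b]$, we have $\theta(x+1)=\theta(x)+1$.

Now let $t\ge\delta^7$, and let $\rho$ be a line-up with $n^\Delta_\rho(t)\le\eta q$, where $\Delta$ compares $\rho$ with $\pi^2$. Put $\gamma_p=\theta(y(\rho_p))-\theta(y(\mu_p))$. Then $\sum_p\gamma_p\le\sum_{c\notin X}y(c)$, and $\gamma_p=0$ outside $\Delta$. For $p\in\Delta$, inequality (9) gives
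$$\gamma_p\ge\begin{cases}1-e_p&\text{if }\operatorname{score}_p(\rho_p)\ge t\text{ and }p\notin Q,\\-e_p&\text{if }\operatorname{score}_p(\rho_p)\ge t\text{ and }p\in Q,\\-M-e_p&\text{if }\operatorname{score}_p(\rho_p)<t.\end{cases}$$
Summing and using (9) again, we obtain
$$|\Delta|\le|Q|+(M+1)\eta q+5\delta^3q\le4\delta q.$$
Thus $\pi^2$ is $t$-stable. ∎

### A.3 Upper Bound in Theorem 3

Let $\mu$ be a leximin winner with squad $X$. Let $V$ be the largest value of a line-up on $X$, and let $\sigma$ be any line-up.

The pairs of $\sigma$ with candidates in $X$ extend to a line-up on $X$. On each remaining position, $\mu$ is at least as good as $\sigma$, since otherwise an unused candidate would improve $\mu$. Hence $\operatorname{avg}(\sigma)\le2V$, and we may assume $V>0$.

Fix $t>0$. The symmetric difference of $\mu$ and $\sigma$ consists of alternating cycles and paths. Each path has one end in $X$ and the other at a candidate outside $X$. We modify $\mu$ on each component as follows.

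- If $\sigma$ has no score below $t$ there, then neither does $\mu$, by leximin optimality. Keep $\mu$.
- Otherwise, switch to $\sigma$. On a path, replace the one candidate outside $X$ by the candidate at the other end.

The result uses $X$ and has at most $2n_\sigma(t)$ scores below $t$. Since $H_{2n}-H_n\le1$, it follows that $V\ge t\,(G(n_\sigma(t))-1)$. Thus $G(n_\sigma(t))\le\min(H_q,1+V/t)$. Using (7) with $T=V$ and $g=2$, we conclude that
$$\Lambda(\sigma)\le\int_0^{V/H_q}H_q\,dt+\int_{V/H_q}^V\Big(1+\frac Vt\Big)dt+3\operatorname{avg}(\sigma)\le(8+\ln H_q)V.\qquad∎$$

### A.4 Lower Bound in Theorem 3

Fix an integer $k\ge20$, and set
$$T=k^{k+1},\qquad N=2^{k^{2k+1}},\qquad g_j=k^{k+1-j},\qquad n_j=N/2^{g_j}\quad(0\le j\le k).$$
We show that $\operatorname{PoE}(kN)\ge k/6$. This suffices because $\operatorname{PoE}$ is non-decreasing and $\ln\ln(kN)=\Theta(k\ln k)$.

*The election.* For $1\le j<k$, *block $j$* consists of $n_j$ chains with scores $(k^{j+1},T)$ and $2^{g_j}$ positions each. Each chain comes with a *spare* candidate of score $k^j$ on its position $p_0$. There are also *filler* positions, each with its own candidate: $n_0$ of score 0, and $n_j$ of score $k^j$ for each $1\le j\le k$. All other scores are zero.

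Each block has $N$ positions, and there are at most $kN$ positions in total. By (2), in this election and in each of its sub-elections,
$$n\ge n_j/4\quad\Longrightarrow\quad G(n)\le\ln(4k)+g_j\ln2\le g_j.\tag{10}$$

Suppose that a weakly enlargement monotone rule has factor less than $k/6$ on all elections with at most $kN$ positions. Keep all candidates available throughout. Add the positions one at a time: first blocks $k-1,\dots,1$, and then the fillers. The axiom provides a sequence of winners with nested squads.

*Forced choices.* Consider the winner just after block $j$ is completed, when there are $q'\ge N$ positions. Making all chains flat gives value at least $k^{j+1}H_{q'}$. A non-flat chain of block $j$ has a score of at most $k^j$. If there were at least $n_j/4$ such chains, then by (10) the winner would have value at most
$$k^jH_{q'}+Tg_j\le k^jH_{q'}+k^{2k+1}\le2k^jH_{q'}.$$
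This is too small. Hence at least $3n_j/4$ chains of block $j$ are flat, and their non-spare candidates all belong to the final winner $\pi$.

These candidates have positive scores only on their own chains. So, in $\pi$, each of these chains either is flat or has a candidate who is assigned with score zero. Consequently, for each block $j$, either

1. $\pi$ has at least $N/2$ scores equal to $k^{j+1}$, or
2. $\pi$ has at least $n_j/4$ zeros.

*The final winner.* Let $j$ be the least index for which the first alternative holds, with $j=k$ if there is none. Then $\pi$ has at least $n_{j-1}/4$ zeros; for $j=1$, the fillers supply them. Because of the fillers, it has at least $n_j$ scores that are at most $k^j$. It also has at least $N/2$ scores that are at most $k^{j+1}$, and no score above $T$. By (2) and (10),
$$\Lambda(\pi)\le k^jg_{j-1}+k^{j+1}g_j+T\ln(2k)\le3k^{k+2}.$$

*A better line-up.* Let $\sigma$ give every filler position its own candidate. In every chain, let it put the spare on $p_0$ and $c_i$ on $p_i$ for the other positions. For $1\le j\le k$ and $t\in(k^j,k^{j+1}]$, we have $n_\sigma(t)\le2(n_0+\dots+n_j)\le3n_j$. By (2),
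$$G(n_\sigma(t))\ge\ln\frac N{4n_j}=(g_j-2)\ln2\ge0.6\,g_j.$$
Therefore,
$$\Lambda(\sigma)\ge\sum_{j=1}^k0.6\,(k^{j+1}-k^j)\,g_j=0.6\,(k-1)k^{k+2}\ge\tfrac12k^{k+3}\ge\tfrac k6\,\Lambda(\pi),$$
which contradicts the assumed approximation factor. ∎
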